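# A LAVRENTIEV GAP IN THE ROBIN PENALIZATION OF DIRICHLET CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Robin penalization of Dirichlet control problems on convex polygons when no bounds are imposed on the control. For the Laplace equation, we add a term $\frac1q\int w|y|^q$ to the quadratic tracking cost. Here $q\ge3$, and $w\ge0$ is Hölder continuous of order $\kappa\in(0,1]$ or merely bounded ($\kappa=0$). If $q\le4+2\kappa$ and the target is in $L^{\bar p}$ with $\bar p>2$, the error estimate of Casas, Mateos and Raymond holds. If $q>4+2\kappa$, there are weights and polynomial targets for which the penalized solutions converge to a control that is not optimal, although the problem is strictly convex. The same failure occurs for a linear quadratic problem with two-sided state constraints on a suitable set touching the boundary at one point. For monotone semilinear equations and costs bounded below, we show that four is the largest growth exponent of the cost that guarantees bounded optimal controls.

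**Mathematics Subject Classification.** 49M30, 49J45, 49N60, 31A20.

**Keywords and phrases.** Dirichlet optimal control, Robin penalization, Lavrentiev phenomenon, unbounded controls.

## 1. INTRODUCTION

Let $\Omega\subset\mathbb R^2$ be an open bounded convex polygon with boundary $\Gamma$, and let $N>0$. We are concerned with the problem

$$
(P)\quad\begin{cases}\text{Min } J(u)=\displaystyle\int_\Omega L(x,y_u)\,dx+\frac N2\int_\Gamma u^2\,d\sigma,\qquad u\in L^2(\Gamma),\\ -\Delta y_u+a(x,y_u)=0\text{ in }\Omega,\quad y_u=u\text{ on }\Gamma,\end{cases}
$$

and with its Robin penalization, defined for $0<\varepsilon<1$ by

$$
(P_\varepsilon)\quad\begin{cases}\text{Min } J_\varepsilon(u)=\displaystyle\int_\Omega L(x,y_{\varepsilon,u})\,dx+\frac N2\int_\Gamma u^2\,d\sigma,\qquad u\in L^2(\Gamma),\\ -\Delta y_{\varepsilon,u}+a(x,y_{\varepsilon,u})=0\text{ in }\Omega,\quad \varepsilon\partial_\nu y_{\varepsilon,u}+y_{\varepsilon,u}=u\text{ on }\Gamma.\end{cases}
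$$

Casas, Mateos and Raymond [7] bounded the error in the control by $C\varepsilon^{1-1/p}$, with $p>2$, in two situations. Their Theorem 2.1 allows $a$ and $L$ to grow arbitrarily fast in $y$, but the controls must take values in a bounded interval. Their Theorem 7.1, which improves [4], needs no bounds on the controls, but it requires $a=0$ and a quadratic $L$.

We determine how far these two theorems can be merged. For $a=0$ and

$$L(x,y)=\tfrac12(y-y_d(x))^2+\tfrac1q\,w(x)|y|^q, \tag{1.1}$$

with $q\ge3$ and a weight $w\ge0$ of Hölder order $\kappa\in[0,1]$, the dividing line is

$$q=4+2\kappa .$$

Up to and including this exponent, the estimate of [7] survives for targets in $L^{\bar p}(\Omega)$, $\bar p>2$. Beyond it, on every convex polygon, there are weights and targets for which even convergence to the solution is lost. The penalized solutions have a strong limit, but that limit is not optimal. The cause is a Lavrentiev gap: the infimum of $J$ over $\bigcup_{s>2}L^s(\Gamma)$ is strictly larger than its minimum over $L^2(\Gamma)$.

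For quadratic costs, the regularity of optimal Dirichlet controls is studied in [2] on polygons and in [16] on convex polyhedra. State constraints imposed away from the boundary are treated in [15]. Boundedness of unconstrained optimal controls for semilinear equations is obtained in [8] for distributed and Neumann controls. In optimal control, a Lavrentiev gap between integrable controls and measures was found in [17] for a nonlinear state equation. The importance of density in constraint sets for approximation methods is discussed in [14]. Approximation of harmonic functions preserving a bound on a given set is characterized in [12], for locally uniform convergence and with no control of boundary norms. We know of no earlier gap for a convex Dirichlet control problem governed by the Laplace equation.

Our threshold is analogous to the one for double phase functionals [5, 9, 10, 19], and we borrow two ideas from that theory. The first is to detect a gap with a linear functional that vanishes on regular competitors; see Zhikov [19] and Balci, Diening and Surnachev [3]. The second is to balance the Hölder modulus of the weight against the size of a regularized competitor. The examples in those works do not transfer to our setting, where every competitor must be harmonic. Our construction uses boundary spikes of alternating sign whose harmonic extensions cancel at a sequence of interior points. These cancellations tie each spike to the next, so that the sequence cannot be truncated at small cost.

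## 2. ASSUMPTIONS AND MAIN RESULTS

The hypotheses of [7] are as follows. Let $\bar p>2$. The functions $a$ and $L$ are measurable in $x$ and $C^2$ in $y$. For $y$ in bounded sets, $\partial^2_{yy}a$ and $\partial^2_{yy}L$ are bounded and Lipschitz in $y$, uniformly in $x$. In addition:

- **(A1)** $a(\cdot,0)\in L^{\bar p}(\Omega)$, and $0\le\partial_ya(x,y)\le C_M$ for $|y|\le M$.
- **(A2)** $L(\cdot,0)\in L^1(\Omega)$, and $|\partial_yL(x,y)|\le\Psi_M(x)$ for $|y|\le M$, with $\Psi_M\in L^{\bar p}(\Omega)$.

Let $\omega$ be the largest angle of $\Omega$. Put $p_\Omega=2/(2-\pi/\omega)$ if $\omega>\pi/2$, and $p_\Omega=\infty$ otherwise. We fix $2<p<\min\{\bar p,p_\Omega\}$ and write $L^{2+}(\Gamma)=\bigcup_{s>2}L^s(\Gamma)$. By a solution we always mean a global one.

We distinguish two behaviours of solutions $\bar u$ of $(P)$ and $\bar u_\varepsilon$ of $(P_\varepsilon)$ as $\varepsilon\to0$.

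- **(C)** *Convergence.* We have $\bar u\in C(\Gamma)$, $\bar u_\varepsilon\to\bar u$ uniformly, and $\|\bar u-\bar u_\varepsilon\|_{L^2(\Gamma)}\le C\varepsilon^{1-1/p}$ for small $\varepsilon$.
- **(F)** *Failure.* The controls $\bar u_\varepsilon$ converge in $L^2(\Gamma)$ to some $\tilde u\ne\bar u$, and
$$\lim_{\varepsilon\to0}J_\varepsilon(\bar u_\varepsilon)\ \ge\ \inf_{L^{2+}(\Gamma)}J\ >\ J(\bar u).$$

Let $W_0$ be the set of nonnegative functions in $L^\infty(\Omega)$. For $0<\kappa\le1$, let $W_\kappa$ be the set of nonnegative functions in $C^{0,\kappa}(\bar\Omega)$. When $a=0$, $y_d\in L^2(\Omega)$ and $L$ is given by (1.1), the functionals $J,J_\varepsilon:L^2(\Gamma)\to[0,\infty]$ are proper, lower semicontinuous and strongly convex. Hence $\bar u$ and $\bar u_\varepsilon$ exist and are unique.

**Theorem 2.1.** *Let $0\le\kappa\le1$, $3\le q<\infty$ and $a=0$, and let $L$ be given by (1.1).*

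*(a) If $q\le4+2\kappa$, then (C) holds for all $w\in W_\kappa$ and all $y_d\in L^{\bar p}(\Omega)$.*

*(b) If $q>4+2\kappa$, there exist $w\in W_\kappa$ and a nonempty open set $\mathcal Y\subset L^2(\Omega)$ such that (F) holds for every $y_d\in\mathcal Y$. For $\kappa=0$, the weight can be taken to be the characteristic function of an open set.*

Being open, $\mathcal Y$ contains polynomials, and for these targets (A1) and (A2) hold. The failure also occurs with a quadratic cost if the state is constrained.

**Theorem 2.2.** *Let $a=0$ and $L=\frac12(y-y_d)^2$. There exist an open set $E\subset\Omega$, whose closure meets $\Gamma$ at exactly one point, and a nonempty open set $\mathcal Y\subset L^2(\Omega)$ with the following property. If the constraint $|y|\le1$ on $E$ is added to $(P)$ and $(P_\varepsilon)$, then (F) holds for every $y_d\in\mathcal Y$.*

Here infeasible controls are given the cost $+\infty$, and solutions again exist and are unique. The control $u=0$ satisfies the Slater condition.

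For semilinear equations we use a growth condition.

- **(A3)** There are $\psi_0\in L^1(\Omega)$ and $\Psi\in L^{\bar p}(\Omega)$ such that $L(x,y)\ge-\psi_0(x)$ and $|\partial_yL(x,y)|\le\Psi(x)+C|y|^3$ for all $y$.

**Theorem 2.3.** *Assume (A1)–(A3). Then $(P)$ and $(P_\varepsilon)$ have solutions. There are $\beta,\varepsilon_0>0$ such that all solutions of $(P)$, and of $(P_\varepsilon)$ with $\varepsilon<\varepsilon_0$, satisfy $|u|\le\beta$. If $(P)$ has a unique solution $\bar u$ and $J''(\bar u)v^2>0$ for all $v\in L^2(\Gamma)\setminus\{0\}$, then (C) holds for every choice of solutions $\bar u_\varepsilon$.*

As in [7], $J''(\bar u)$ is the second derivative in $L^\infty(\Gamma)$, extended by continuity to $L^2(\Gamma)$. No growth condition is imposed on $a$. By Theorem 2.1(b), the exponent 3 in (A3) cannot be replaced by any larger number.

**Remark 2.4.** Under (F), the optimal control belongs to no $L^s(\Gamma)$ with $s>2$, and hence to no $H^s(\Gamma)$ with $s>0$. Moreover, no sequence of controls from these spaces is minimizing for $J$. The gap therefore also affects large artificial control bounds, vanishing Sobolev regularization and piecewise polynomial controls.

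In Theorems 2.1(a) and 2.3, our contribution is the boundedness of the optimal controls. The rate then comes from the following result.

**Theorem 2.5** ([7], Thm. 2.1 and Prop. 5.3). *Assume (A1) and (A2), and add the constraint $|u|\le\beta<\infty$ to both problems. Suppose that the constrained Dirichlet problem has a unique solution $\bar u$, and that $J''(\bar u)v^2>0$ for all $v\in L^2(\Gamma)\setminus\{0\}$. Then the solutions of the constrained problems satisfy (C).*

Section 3 identifies the limit of the penalized problems. Section 4 contains the main construction, and Section 5 derives Theorems 2.1(b) and 2.2 from it. Theorem 2.1(a) is proved in Section 6 and Theorem 2.3 in Section 7. Estimates for the Poisson kernel and for dilations are given in Appendix A.

## 3. STATE EQUATION AND LIMIT OF THE PENALIZED PROBLEMS

Let $\Pi(x,\xi)$ be the Poisson kernel of $\Omega$, let $d(x)=\operatorname{dist}(x,\Gamma)$, and set

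$$Su(x)=\int_\Gamma\Pi(x,\xi)u(\xi)\,d\sigma(\xi),\qquad S^*g(\xi)=\int_\Omega\Pi(x,\xi)g(x)\,dx .$$

Lemma A.1 gives

$$\Pi(x,\xi)\le\frac1{\pi|x-\xi|},\qquad \Pi(x,\xi)\le\frac{C\,d(x)}{|x-\xi|^2},\qquad|\nabla_x\Pi(x,\xi)|\le\frac C{|x-\xi|^2}. \tag{3.1}$$

By Lemma A.2(a), $S$ is injective on $L^2(\Gamma)$.

Let $\Lambda_\varepsilon u$ be the trace of the harmonic function satisfying $\varepsilon\partial_\nu y+y=u$. The operator $\Lambda_\varepsilon$ is symmetric, preserves positivity and fixes constants. It is therefore a contraction on every $L^s(\Gamma)$. Put $S_\varepsilon=S\Lambda_\varepsilon$ and $S_0=S$.

By (3.1), $S$ maps $L^1(\Gamma)$ into weak $L^2(\Omega)$. It also maps $L^\infty(\Gamma)$ into $L^\infty(\Omega)$. Marcinkiewicz interpolation and duality show that the following operators are bounded, uniformly for $0\le\varepsilon<1$:

$$
\begin{aligned}
&S_\varepsilon:L^s(\Gamma)\to L^{2s}(\Omega),\qquad S_\varepsilon^*:L^{2s/(s+1)}(\Omega)\to L^s(\Gamma)&&(1<s<\infty),\\
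&S_\varepsilon^*:L^r(\Omega)\to L^\infty(\Gamma)&&(r>2).
\end{aligned}\tag{3.2}
$$

Assume (A1), and write $y_{0,u}=y_u$. We use the following known facts.

- For $\varepsilon>0$ and $u\in L^2(\Gamma)$, there is a unique state in $H^1(\Omega)\cap L^\infty(\Omega)$ [1]. Its trace belongs to $H^1(\Gamma)$ ([7], Lems. A.4 and A.5).
- For $u\in L^\infty(\Gamma)$, there is a unique bounded state $y_u$. Weak* convergence of controls implies convergence of these states in $L^1(\Omega)$ ([7], Lem. 3.1).
- If $v\in H^1(\Gamma)$, then $\partial_\nu y_v\in L^2(\Gamma)$ ([7], Lems. A.2 and A.6).

The difference of two bounded states solves a linear equation with a nonnegative potential. The maximum principle and [7], Lemmas 3.1 and 3.2, thus give

$$|y_{\varepsilon,u}-y_{\varepsilon,v}|\le S_\varepsilon|u-v|,\qquad|y_{\varepsilon,u}|\le C+S_\varepsilon|u|\qquad(0\le\varepsilon<1). \tag{3.3}$$

In particular, $u\mapsto y_u$ has a unique Lipschitz extension from $L^2(\Gamma)$ to $L^4(\Omega)$, which still satisfies (3.3). This is our definition of $y_u$ for unbounded $u$. For $a=0$ it gives $y_u=Su$.

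The next lemma shows that the penalization minimizes $J$ over regular controls only. Put $J_{\rm reg}=\inf_{H^1(\Gamma)}J$.

**Lemma 3.1.** *In the setting of any of Theorems 2.1–2.3, let $\bar u_\varepsilon$ solve $(P_\varepsilon)$, and let $v_\varepsilon\in H^1(\Gamma)$ be the trace of its state. As $\varepsilon\to0$,*

$$J_\varepsilon(\bar u_\varepsilon)\to J_{\rm reg},\qquad J(v_\varepsilon)\to J_{\rm reg},\qquad\|\bar u_\varepsilon-v_\varepsilon\|_{L^2(\Gamma)}\to0 .$$

*In the setting of Theorems 2.1 and 2.2, $\bar u_\varepsilon$ and $v_\varepsilon$ converge in $L^2(\Gamma)$ to a common limit $\tilde u$.*

*Proof.* For $v\in H^1(\Gamma)$, the control $v+\varepsilon\partial_\nu y_v$ has penalized state $y_v$. Hence $\limsup J_\varepsilon(\bar u_\varepsilon)\le J_{\rm reg}<\infty$. It follows that the controls $\bar u_\varepsilon$ and their states $\bar y_\varepsilon$ are bounded in $L^2$. Testing the state equation with $\bar y_\varepsilon$, we get

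$$\int_\Gamma(\bar u_\varepsilon-v_\varepsilon)v_\varepsilon=\varepsilon\int_\Omega\big(|\nabla\bar y_\varepsilon|^2+a(x,\bar y_\varepsilon)\bar y_\varepsilon\big)\ge\varepsilon\int_\Omega a(x,0)\bar y_\varepsilon\ge-C\varepsilon .$$

Since $y_{v_\varepsilon}=\bar y_\varepsilon$, this yields

$$J_\varepsilon(\bar u_\varepsilon)\ge J(v_\varepsilon)+\tfrac N2\|\bar u_\varepsilon-v_\varepsilon\|^2_{L^2(\Gamma)}-C\varepsilon .$$

As $J(v_\varepsilon)\ge J_{\rm reg}$, the three limits follow. In the convex cases, evaluating $J$ at a midpoint gives

$$\tfrac N8\|v_\varepsilon-v_{\varepsilon'}\|^2_{L^2(\Gamma)}\le\tfrac12J(v_\varepsilon)+\tfrac12J(v_{\varepsilon'})-J_{\rm reg},$$

so $v_\varepsilon$ is a Cauchy family. □

## 4. A FUNCTIONAL THAT VANISHES ON REGULAR CONTROLS

Choose coordinates such that $\Omega\subset\{x_2>0\}$ and the origin is an interior point of a side $\Gamma_0\subset\{x_2=0\}$. We identify points of $\Gamma_0$ with real numbers. Fix $R\in(0,1)$ such that $\Omega\cap B(0,4R)$ is a half disc, and let $\Pi_0(x,\xi)=x_2/(\pi|x-\xi|^2)$. By Lemma A.1, for $x\in\Omega$ with $|x|\le R$,

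$$
\begin{gathered}
0\le\Pi_0-\Pi\le Cx_2\quad(\xi\in\Gamma_0),\qquad \Pi\le Cx_2\quad(\xi\in\Gamma\setminus\Gamma_0),\\
|\partial_\xi(\Pi_0-\Pi)|\le Cx_2\quad(|\xi|\le2R).
\end{gathered}\tag{4.1}
$$

Take $r_0\le R/4$ so small that $\Pi\ge\Pi_0/2$ for $|x|,|\xi|\le2r_0$. For $k\ge0$, set

$$r_k=r_0\theta^{2k},\qquad\delta_k=(k+4)^{-2},\qquad I_k=[(1-\delta_k)r_k,(1+\delta_k)r_k],$$

where $\theta\in(0,1/4]$ will be fixed in Lemma 4.2. We will use that $\delta_k/2\le\delta_{k+1}\le\delta_k$, and that $\sum_k\delta_k^{-m}r_k^\gamma<\infty$ for all $m,\gamma>0$. Define

$$u^*=\sum_{k\ge0}(-1)^kr_k^{-1/2}\mathbf 1_{I_k},\qquad y^*=Su^* .$$

Then $\|u^*\|^2_{L^2(\Gamma)}=2\sum_k\delta_k<\infty$.

**Proposition 4.1.** *Let $\lambda>0$, and put $T_k=c\,r_k^{1+\lambda}$, with $c>0$ so small that $T_k\le\delta_{k+1}r_{k+1}$ for all $k$. There exist $f\in L^2(\Gamma)$, nonempty measurable sets $K_k\subset\Omega$, and linear forms $\ell_k$ on the harmonic functions in $\Omega$, with the following properties. The constant $C$ is independent of $k$.*

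*(i) The sets $E_k=\{x:\operatorname{dist}(x,K_k)<T_k\}$ have closure in $\Omega\cap B(0,2r_k)$, and*
$$|E_k|\le Cr_kT_k,\qquad\sup_{E_k}|y^*|\le C\delta_k^{-2}r_k^{-3/2}T_k .$$

*(ii) For harmonic $y$ and $1\le q\le\infty$,*
$$|\ell_k(y)|\le C\delta_k^{-1}r_k^{1/2}T_k^{-2/q}\|y\|_{L^q(K_k)} .$$

*(iii) The expression*
$$\ell(u)=\int_\Gamma fu\,d\sigma+\sum_{k\ge0}\ell_k(Su)$$
*equals $0$ for every $u\in L^{2+}(\Gamma)$, whereas $\ell(u^*)=1$.*

We first locate zeros of $y^*$, and then combine the Poisson kernels at those zeros.

**Lemma 4.2.** *If $\theta$ is small enough, there are points $z_j=(0,t_j)$ with $r_{j+1}<t_j<r_j$ and $y^*(z_j)=0$, and numbers $c_j$ with $|c_j|\le C\delta_j^{-1}r_j^{1/2}$, such that $F=\sum_{j\ge0}c_j\Pi(z_j,\cdot)$ satisfies*

$$\int_{I_0}Fu^*\,d\sigma=1,\qquad\int_{I_k}F\,d\sigma=0\quad(k\ge1). \tag{4.2}$$

*Proof.* For $0<t\le r_0$, write $y^*(0,t)=\sum_k(-1)^kh_k(t)$, where

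$$h_k(t)=r_k^{-1/2}\int_{I_k}\Pi((0,t),\xi)\,d\xi .$$

The function $h_k(t)$ is comparable to $\delta_kr_k^{1/2}\,t/(t^2+r_k^2)$, with absolute constants. Hence there is an absolute constant $C_0$ such that

$$h_k(t)\le C_0\theta^{|k-j|}h_j(t)\quad\text{if }k\le j,\ t\le r_j,\quad\text{or if }k\ge j,\ t\ge r_j. \tag{4.3}$$

Indeed, up to an absolute factor, the quotient is at most $(2\theta^3)^{j-k}$ in the first case and $\theta^{k-j}$ in the second. Fix $\theta$ such that $\eta:=C_0\theta/(1-\theta)\le1/12$. From now on, constants may depend on $\theta$.

By (4.3), $\sum_{k\ne j}h_k(r_j)\le2\eta h_j(r_j)$. Thus $y^*(0,r_j)$ has the sign $(-1)^j$, and $y^*(0,\cdot)$ has a zero $t_j\in(r_{j+1},r_j)$. At this zero, (4.3) gives $(1-\eta)h_{j+1}(t_j)\le(1+\eta)h_j(t_j)$. In particular, $h_{j+1}(t_j)\le2h_j(t_j)$.

Consider the normalized partial sums

$$\alpha_{jk}=\frac{(-1)^j}{h_j(t_j)}\sum_{l\le k}(-1)^lh_l(t_j)=-\frac{(-1)^j}{h_j(t_j)}\sum_{l>k}(-1)^lh_l(t_j).$$

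Apply (4.3) to the first expression when $k\le j$, and to the second when $k>j$. This gives

$$|\alpha_{jj}-1|\le\eta,\qquad|\alpha_{jk}|\le\eta\theta^{j-k-1}\ \ (k<j),\qquad|\alpha_{jk}|\le2\eta\theta^{k-j-1}\ \ (k>j).$$

The operator $(b_j)_j\mapsto(\sum_jb_j\alpha_{jk})_k$ on bounded sequences is therefore within $5\eta<1/2$ of the identity. So there is a sequence with $|b_j|\le2$ and $\sum_jb_j\alpha_{jk}=1$ for all $k$.

Put $c_j=(-1)^jb_j/h_j(t_j)$. These numbers have the stated size, and the series defining $F$ converges in $L^1(\Gamma)$. For every $k$,

$$\int_{I_0\cup\dots\cup I_k}Fu^*\,d\sigma=\sum_jb_j\alpha_{jk}=1 .$$

Since $u^*$ is a nonzero constant on each $I_k$, this proves (4.2). □

Formally, $\int_\Gamma Fu^*=\sum_jc_jy^*(z_j)$. However, the left side is 1 and the right side is 0. The functional $\ell$ measures this failure of Fubini's theorem.

*Proof of Proposition 4.1.* **Step 1: splitting $F$.** For $r_{k+1}\le|\xi|\le2r_k$, the estimates (4.1) give

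$$|F(\xi)|+r_k|F'(\xi)|\le C\sum_j\frac{\delta_j^{-1}r_j^{3/2}}{r_j^2+r_k^2}\le C\delta_k^{-1}r_k^{-1/2}. \tag{4.4}$$

Let $\tilde I_k=[(1-3\delta_k)r_k,(1+3\delta_k)r_k]$. For $k\ge1$, $F$ has a zero in $I_k$ by (4.2). The bound on $F'$ then shows that $|F|\le Cr_k^{-1/2}$ on $\tilde I_k$. Hence $\int_{\tilde I_k}F^2\le C\delta_k$, which is summable. By (3.1), $F$ is also bounded on $\tilde I_0$ and on $\Gamma\setminus[-r_0,r_0]$.

Define

$$A_k=\{\xi:r_{k+1}<|\xi|\le r_k\}\setminus(\tilde I_k\cup\tilde I_{k+1}),\qquad F_k=F\mathbf 1_{A_k},\qquad f_0=F-\sum_kF_k .$$

We have shown that $f_0\in L^2(\Gamma)$. Moreover,

$$F_ku^*=0,\qquad\int_\Gamma f_0u^*\,d\sigma=\sum_k\int_{I_k}Fu^*\,d\sigma=1. \tag{4.5}$$

**Step 2: moving $F_k$ into the domain.** Let $Q_k=A_k\times(2T_k,3T_k)$, and set

$$g_k(x)=T_k^{-1}F_k(x_1)\mathbf 1_{Q_k}(x),\qquad e_k=S^*g_k-F_k .$$

The set $A_k$ consists of two intervals. By (4.4), the total variation $V_k$ of $F_k$ on $\mathbb R$ is at most $C\delta_k^{-1}r_k^{-1/2}$, and $|\hat F_k(\zeta)|\le V_k/|\zeta|$. Plancherel's theorem gives

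$$\Big\|\int_{\mathbb R}\Pi_0((x_1,\tau),\cdot)F_k(x_1)\,dx_1-F_k\Big\|^2_{L^2(\mathbb R)}\le CV_k^2\int_{\mathbb R}\frac{(1-e^{-\tau|\zeta|})^2}{\zeta^2}\,d\zeta\le CV_k^2\tau .$$

We average over $\tau\in(2T_k,3T_k)$. By (4.1), replacing $\Pi_0\mathbf 1_{\Gamma_0}$ by $\Pi$ changes the result by at most $CT_k\|F_k\|_{L^1}$, uniformly on $\Gamma$. Therefore

$$\|e_k\|_{L^2(\Gamma)}\le C\delta_k^{-1}r_k^{-1/2}T_k^{1/2}\le C\delta_k^{-1}r_k^{\lambda/2},$$

and $\sum_ke_k$ converges in $L^2(\Gamma)$. With $D_k=B(z_k,T_k)$, we define

$$K_k=Q_k\cup D_k,\qquad\ell_k(y)=\int_\Omega g_ky\,dx-c_ky(z_k),\qquad f=f_0-\sum_ke_k .$$

**Step 3: proof of (ii).** By (4.4) and the mean value property,

$$|\ell_k(y)|\le C\delta_k^{-1}r_k^{1/2}\Big(\frac1{|Q_k|}\int_{Q_k}|y|+\frac1{|D_k|}\int_{D_k}|y|\Big).$$

Both sets have measure at least $T_k^2$, so Hölder's inequality gives (ii).

**Step 4: proof of (iii).** For every $u\in L^2(\Gamma)$,

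$$\ell_k(Su)=\int_\Gamma\big(F_k+e_k-c_k\Pi(z_k,\cdot)\big)u\,d\sigma. \tag{4.6}$$

Let $s>2$, with conjugate exponent $s'$. By (3.1) and (4.4), the $L^{s'}(\Gamma)$ norms of $F_k$ and of $c_k\Pi(z_k,\cdot)$ are at most $C\delta_k^{-1}r_k^{1/2-1/s}$, which is summable. For $u\in L^s(\Gamma)$ we may thus sum (4.6) under the integral. We obtain $\sum_k\ell_k(Su)=-\int_\Gamma fu$, that is, $\ell(u)=0$.

For $u^*$, the identities $F_ku^*=0$ and $y^*(z_k)=0$ reduce (4.6) to $\ell_k(y^*)=\int_\Gamma e_ku^*$. Hence $\ell(u^*)=\int_\Gamma f_0u^*=1$, by (4.5).

**Step 5: proof of (i).** The assertions on the position and measure of $E_k$ follow from $T_k\le\delta_{k+1}r_{k+1}\le t_k/25$.

Suppose that $\operatorname{dist}(x,Q_k)<T_k$. Then either $x_1\le-r_{k+1}/2$, or

$$(1+2\delta_{k+1})r_{k+1}\le x_1\le(1-2\delta_k)r_k .$$

In both cases, $\operatorname{dist}(x,I_l)\ge C^{-1}\delta_k\max\{r_k,r_l\}$ for all $l$. The same bound holds for $x\in B(z_k,t_k/2)$. At all these points, the inequality $\Pi\le\Pi_0$ gives

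$$|y^*(x)|\le Cx_2\,\delta_k^{-2}\sum_l\frac{r_l^{1/2}}{\max\{r_k,r_l\}^2}\le Cx_2\,\delta_k^{-2}r_k^{-3/2}.$$

Within distance $T_k$ of $Q_k$ we have $x_2\le4T_k$, which proves the required estimate there. On $B(z_k,t_k/4)$, the interior gradient estimate gives $|\nabla y^*|\le C\delta_k^{-2}r_k^{-3/2}$. Since $y^*(z_k)=0$, the required estimate also holds on $B(z_k,2T_k)$. □

## 5. CONVERGENCE TO A NONOPTIMAL CONTROL

Put $E=\bigcup_kE_k$. This set is open, and $\bar E\cap\Gamma=\{0\}$.

*Proof of Theorem 2.1(b).* We apply Proposition 4.1 with

$$\lambda=\frac{q/2-2-\kappa}{3+\kappa},$$

which is positive precisely because $q>4+2\kappa$. Let $w=\mathbf 1_E$ if $\kappa=0$. If $\kappa>0$, let

$$w(x)=\Big(\sup_k\big(T_k-\operatorname{dist}(x,K_k)\big)^+\Big)^\kappa .$$

The supremum is a Lipschitz function, so $w\in W_\kappa$. In both cases, $w\ge T_k^\kappa$ on $K_k$ and $w\le\sum_kT_k^\kappa\mathbf 1_{E_k}$.

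Write $\|y\|_w=(\int_\Omega w|y|^q)^{1/q}$. The functional $J$ is finite exactly on

$$X=\{u\in L^2(\Gamma):\|Su\|_w<\infty\},\qquad\|u\|_X=\|u\|_{L^2(\Gamma)}+\|Su\|_w .$$

The map $u\mapsto(u,w^{1/q}Su)$ identifies $X$ with a closed subspace of $L^2(\Gamma)\times L^q(\Omega)$, so $X$ is reflexive. By Proposition 4.1(i) and (ii) and the choice of $\lambda$,

$$\|y^*\|_w^q\le C\sum_k\delta_k^{-2q}r_k^{1-3q/2}T_k^{1+\kappa+q}\le C\sum_k\delta_k^{-2q}r_k^{\lambda(q-2)}<\infty,$$

$$|\ell_k(y)|\le C\delta_k^{-1}r_k^{1/2}T_k^{-(2+\kappa)/q}\|y\|_w\le C\delta_k^{-1}r_k^{\lambda/q}\|y\|_w .$$

Thus $u^*\in X$ and $\ell\in X'$.

We now choose the targets. Let

$$\mathcal J(u)=\tfrac N2\|u\|^2_{L^2(\Gamma)}+\tfrac12\|Su\|^2_{L^2(\Omega)}+\tfrac1q\|Su\|_w^q .$$

For $\mu\in X'$, let $u(\mu)$ be the minimizer of $\mathcal J-\mu$ on $X$. The inequality

$$\langle\mathcal J'(u)-\mathcal J'(v),u-v\rangle\ge N\|u-v\|^2_{L^2(\Gamma)}+c_q\|S(u-v)\|_w^q$$

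shows that $\mu\mapsto u(\mu)$ is continuous from $X'$ to $X$. Also, $u(\mathcal J'(u^*))=u^*$.

The solution of $(P)$ is $\bar u=u(\mu_{y_d})$, where $\mu_{y_d}(v)=\int_\Omega y_d\,Sv$. The map $y_d\mapsto\mu_{y_d}$ is continuous from $L^2(\Omega)$ to $X'$. Its range is dense, because $X$ is reflexive and $S$ is injective. Since $\ell(u^*)=1$, the set

$$\mathcal Y=\{y_d\in L^2(\Omega):\ell(\bar u)\ne0\}$$

is open and nonempty.

Fix $y_d\in\mathcal Y$. We have the implication

$$u_n\in L^{2+}(\Gamma),\quad\sup_nJ(u_n)<\infty,\quad u_n\to u\text{ in }L^2(\Gamma)\quad\Longrightarrow\quad\ell(u)=0. \tag{5.1}$$

Indeed, such a sequence is bounded in $X$, so it converges weakly to $u$ in $X$, and $\ell(u_n)=0$.

Applying (5.1) to the traces $v_\varepsilon$ of Lemma 3.1 gives $\ell(\tilde u)=0$. Hence $\tilde u\ne\bar u$. If $\inf_{L^{2+}}J$ were equal to $J(\bar u)$, strong convexity would force a minimizing sequence in $L^{2+}(\Gamma)$ to converge to $\bar u$ in $L^2(\Gamma)$. This contradicts (5.1). Finally, $\lim J_\varepsilon(\bar u_\varepsilon)=J_{\rm reg}\ge\inf_{L^{2+}}J$ by Lemma 3.1. This proves (F). □

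*Proof of Theorem 2.2.* Take $\lambda=1$, and let

$$\mathcal K=\{u\in L^2(\Gamma):|Su|\le1\text{ on }E\}.$$

By Proposition 4.1(i), $|y^*|\le C\delta_k^{-2}r_k^{1/2}\le C$ on $E_k$. Hence some positive multiple $u^\circ$ of $u^*$ belongs to $\mathcal K$, and $\ell(u^\circ)\ne0$. By (ii) with $q=\infty$, the series defining $\ell$ converges uniformly on $\mathcal K$. So $\ell$ is continuous on $\mathcal K$ for the norm of $L^2(\Gamma)$, and (5.1) holds again.

Testing the variational inequality for $\bar u$ with $u^\circ$ gives

$$N\|\bar u-u^\circ\|_{L^2(\Gamma)}\le\|S^*y_d-(N+S^*S)u^\circ\|_{L^2(\Gamma)} .$$

Since $S$ is injective, $S^*$ has dense range, and the right side can be made arbitrarily small. Moreover, $\bar u$ depends continuously on $y_d$. The set $\mathcal Y=\{y_d:\ell(\bar u)\ne0\}$ is therefore nonempty and open. Property (F) follows from (5.1) as before. □

## 6. BOUNDED OPTIMAL CONTROLS AND ERROR ESTIMATES

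The first lemma is an argument of Brezis–Kato type [6]. A related argument for the Poisson operator of a half space appears in [13].

**Lemma 6.1.** *Let $m\ge2$ and $0\le\varepsilon_n<1$. Let $\{v_n\}$ be a sequence of nonnegative functions, relatively compact in $L^m(\Gamma)$, such that*

$$v_n\le C_1+C_1S^*_{\varepsilon_n}\big[(S_{\varepsilon_n}v_n)^{m+1}\big].$$

*Then $\{v_n\}$ is bounded in $L^\infty(\Gamma)$.*

*Proof.* We omit the index $n$. For $A>0$, put $V=(S_\varepsilon(v-A)^+)^m$. Since $S_\varepsilon v\le A+S_\varepsilon(v-A)^+$, we have

$$v\le C_A+\mathcal Tv,\qquad\text{where }\mathcal Th=2^mC_1S_\varepsilon^*(V\,S_\varepsilon h).$$

By (3.2), for $1<s<\infty$ the norm of $\mathcal T$ on $L^s(\Gamma)$ is at most

$$C_s\|V\|_{L^2(\Omega)}\le C_s'\|(v-A)^+\|^m_{L^m(\Gamma)} .$$

By compactness, we can choose $A$ independent of $n$ so that this norm is at most $1/2$ for $s=m$ and $s=2m$. The operator $\mathcal T$ preserves positivity, and $\mathcal T^jv\to0$ in $L^m(\Gamma)$. Iteration gives $v\le\sum_{j\ge0}\mathcal T^jC_A$, so $v$ is bounded in $L^{2m}(\Gamma)$.

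It follows that $(S_\varepsilon v)^{m+1}$ is bounded in $L^{4m/(m+1)}(\Omega)$. This exponent exceeds 2, and (3.2) completes the proof. □

For the rest of the section we are in the setting of Theorem 2.1(a). We write $u=\bar u$ and $y=S\bar u$. Differentiating $J$ in bounded directions gives

$$Nu=-S^*g,\qquad g=w|y|^{q-2}y+y-y_d\in L^{q'}(\Omega). \tag{6.1}$$

To apply Lemma 6.1, we need $u\in L^{2+2\kappa}(\Gamma)$. We obtain this by comparing $y$ with its dilations, a device familiar from extremal problems in Bergman spaces [18].

**Proposition 6.2.** *If $0<\kappa\le1$ and $3\le q\le4+2\kappa$, then $u\in L^{2+2\kappa}(\Gamma)$.*

*Proof.* Constants in this proof may depend on $u$. To each vertex we associate a point $x^i\in\Omega$ on its bisector and a function $0\le\chi_i\in C^\infty(\mathbb R^2)$ that vanishes on the sides not containing that vertex. We require $\sum_i\chi_i=1$ on $\Gamma$. With $d_0=\min_id(x^i)$, define for $0<t\le1$

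$$M(t)=\sup\{|y(x)|:d(x)\ge d_0t\},\qquad b(t)=t^{1/2}M(t),\qquad\varrho(t)=\|(|u|-M(t))^+\|_{L^2(\Gamma)} .$$

By (3.1), $\|\Pi(x,\cdot)\|_{L^2(\Gamma)}\le d(x)^{-1/2}$. Hence, for every $A\ge0$,

$$M(t)\le A+Ct^{-1/2}\|(|u|-A)^+\|_{L^2(\Gamma)} .$$

It follows that $b$ is bounded, and that

$$b(t)\to0\ \text{ as }t\to0,\qquad M(t/2)\le M(t)+Ct^{-1/2}\varrho(t). \tag{6.2}$$

**Step 1: the cost of a dilation.** Fix $i$. Write $\chi=\chi_i$, $\Phi_t(x)=x+t(x^i-x)$ and $y^t=y\circ\Phi_t$. The function $y^t$ is harmonic near $\bar\Omega$. Since $d$ is concave, $|y^t|\le M(t)$ on $\bar\Omega$. Put

$$I(t)=t^\kappa\int_t^1b(s)^{2+2\kappa}s^{-1-\kappa}\,ds,$$

which is a bounded function of $t$.

Let $t\le1/2$. We use the coordinates $(s,\xi)\mapsto\Phi_s(\xi)$ with $\xi\in\Gamma$, Lemma A.2(a), and the inequality $q-2\le2+2\kappa$. They give

$$\int_\Omega|y^t|^q\le C\int_t^1\!\!\int_\Gamma|y^s|^q\,d\sigma\,ds\le C\int_t^1M(s)^{q-2}\,ds\le C+Ct^{-\kappa}I(t).$$

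For $\tilde w=w$ or $\tilde w=\chi w$, we have $\tilde w\le\tilde w\circ\Phi_t+Ct^\kappa$. A change of variables then yields

$$\int_\Omega\tilde w|y^t|^q\le\int_\Omega\tilde w|y|^q+Ct^\kappa+CI(t). \tag{6.3}$$

In particular, $y^t$ is bounded in $L^q(w\,dx)$. As $t\to0$ it converges pointwise to $y$, and hence weakly in that space.

**Step 2: a localized optimality condition.** Let $\varphi$ solve $-\Delta\varphi=g$ in $\Omega$ with $\varphi=0$ on $\Gamma$. On a bounded convex domain, the Green operator maps $L^s$ into $W^{2,s}$ for $1<s\le2$ [11]. Thus $\varphi\in W^{2,q'}(\Omega)\subset W^{1,2q/(q-2)}(\Omega)$, and $\partial_\nu\varphi=-S^*g=Nu$.

For $h$ harmonic near $\bar\Omega$, Green's formula applied to $\chi\varphi$ and $h$ gives

$$N\int_\Gamma\chi uh+\int_\Omega\chi w|y|^{q-2}yh=\int_\Omega g_\chi h, \tag{6.4}$$

where

$$g_\chi=\chi(y_d-y)+2\nabla\chi\cdot\nabla\varphi+\varphi\Delta\chi\in L^r(\Omega),\qquad r=\min\Big\{\bar p,\,4,\,\frac{2q}{q-2}\Big\}>2 .$$

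Take $h=y^t$ and let $t\to0$. By Step 1 and Lemma A.2(a) and (c), identity (6.4) also holds for $h=y$, with boundary value $u$.

We may therefore take $h=y-y^t$. Using $2u(u-y^t)=(u-y^t)^2+u^2-(y^t)^2$ and the convexity of $|\cdot|^q$, we obtain

$$\frac N2\int_\Gamma\chi(u-y^t)^2\le\frac N2\int_\Gamma\chi\big((y^t)^2-u^2\big)+\frac1q\int_\Omega\chi w\big(|y^t|^q-|y|^q\big)+\int_\Omega g_\chi(y-y^t).$$

By Lemma A.2(b), (6.3) and Lemma A.2(c), the right side is at most

$$C\big(t|\log t|+t^\kappa+I(t)+(t|\log t|)^{1-1/r}\big).$$

Since $\kappa/(1+\kappa)\le1/2<1-1/r$, we can choose $\gamma$ with

$$\frac\kappa{1+\kappa}<2\gamma<\min\Big\{\kappa,\,1-\frac1r\Big\}. \tag{6.5}$$

For each $i$ we have $(|u|-M(t))^+\le|u-y^t|$ on $\Gamma$. Summing over $i$ gives

$$\varrho(t)^2\le Ct^{2\gamma}+CI(t)\qquad(0<t\le1/2). \tag{6.6}$$

**Step 3: iteration.** Let $Z(t)=\sup_{t\le s\le1}s^{-\gamma}b(s)$, which is finite for $t>0$. Let $\eta>0$. By (6.2), $b^\kappa\le\eta$ near zero. Splitting the integral that defines $I$, we find

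$$I(t)\le C_\eta t^\kappa+\frac{\eta^2}{\kappa-2\gamma}Z(t)^2t^{2\gamma}.$$

Thus (6.6) gives $\varrho(t)\le(C_\eta+C\eta Z(t))t^\gamma$, with $C$ independent of $\eta$. By (6.2),

$$(t/2)^{-\gamma}b(t/2)\le\big(2^{\gamma-1/2}+C\eta\big)Z(t)+C_\eta\qquad(0<t\le1/2).$$

As $\gamma<1/2$, we can fix $\eta$ so that $\vartheta=2^{\gamma-1/2}+C\eta<1$. Since $Z$ is nonincreasing, we get $Z(t)\le\max\{Z(1/4),\vartheta Z(t)+C\}$. Hence $Z$ is bounded.

Consequently, $M(t)\le C_2t^{\gamma-1/2}$ and $\varrho(t)\le Ct^\gamma$. Chebyshev's inequality gives

$$\sigma\big(\{|u|>(C_2+1)t^{\gamma-1/2}\}\big)\le t^{1-2\gamma}\varrho(t)^2\le Ct .$$

So $u\in L^s(\Gamma)$ for all $s<2/(1-2\gamma)$. By (6.5), $2/(1-2\gamma)>2+2\kappa$. □

*Proof of Theorem 2.1(a).* Let $m=2+2\kappa$. We have $\bar u\in L^m(\Gamma)$, trivially if $\kappa=0$ and by Proposition 6.2 otherwise. From (6.1), (3.2) and $q-1\le m+1$, we obtain

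$$|\bar u|\le C+CS^*\big[(S|\bar u|)^{m+1}\big].$$

Lemma 6.1, applied to a constant sequence, shows that $\bar u$ is bounded.

Add the constraint $|u|\le\beta:=\|\bar u\|_{L^\infty(\Gamma)}+1$ to both problems. Assumption (A2) holds because $q\ge3$, and $J''(\bar u)v^2\ge N\|v\|^2_{L^2(\Gamma)}$. By Theorem 2.5, the constrained penalized solutions satisfy (C).

For small $\varepsilon$, these solutions are bounded by $\beta-1/2$. By convexity, they then minimize $J_\varepsilon$ over $L^\infty(\Gamma)$. The operator $S_\varepsilon$ is bounded from $L^2(\Gamma)$ to $L^\infty(\Omega)$, so $J_\varepsilon$ is continuous on $L^2(\Gamma)$. They therefore minimize it over $L^2(\Gamma)$ as well, and coincide with $\bar u_\varepsilon$. □

## 7. SEMILINEAR EQUATIONS

*Proof of Theorem 2.3.* **Step 1: existence and compactness.** We claim that $u_n\rightharpoonup u$ in $L^2(\Gamma)$ implies $y_{u_n}\to y_u$ in $L^1(\Omega)$. Let $u_n^A$ be the truncation of $u_n$ at the levels $\pm A$, so that $\|u_n-u_n^A\|_{L^1(\Gamma)}\le C/A$. Every subsequence has a further subsequence along which $u_n^A$ converges weakly* to some $u^A$. Then $\|u-u^A\|_{L^1(\Gamma)}\le C/A$, and $y_{u_n^A}\to y_{u^A}$ in $L^1(\Omega)$. By (3.3) and the boundedness of $S$ in $L^1$, we get $\limsup\|y_{u_n}-y_u\|_{L^1(\Omega)}\le C/A$. This proves the claim.

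By Fatou's lemma, each of the two terms of $J$ is weakly sequentially lower semicontinuous. Hence every minimizing sequence for $J$ has a subsequence converging weakly to a solution. The norms converge too, so the convergence is strong. For fixed $\varepsilon>0$, controls bounded in $L^2(\Gamma)$ have states bounded in $H^1(\Omega)\cap L^\infty(\Omega)$, and the direct method gives a solution of $(P_\varepsilon)$.

By (A3), (3.2) and (3.3), $J$ is continuous on $L^2(\Gamma)$. Thus $J_{\rm reg}=\min J$. Write $(P_0)=(P)$. Let $\varepsilon_n\ge0$ tend to zero, and let $u_n$ solve $(P_{\varepsilon_n})$. By Lemma 3.1, $u_n$ differs from a minimizing sequence for $J$ by a term tending to zero in $L^2(\Gamma)$. So $\{u_n\}$ is relatively compact in $L^2(\Gamma)$.

**Step 2: a pointwise inequality.** Let $u$ solve $(P_\varepsilon)$ with $0\le\varepsilon<1$, and let $A\subset\Gamma$ be measurable. We compare $u$ with $u\mathbf 1_{\Gamma\setminus A}$. By (3.3), both states are bounded in modulus by $C+S_\varepsilon|u|$, and they differ by at most $S_\varepsilon(|u|\mathbf 1_A)$. Optimality and (A3) give

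$$\frac N2\int_Au^2\le\int_A|u|\;S_\varepsilon^*\big[\Psi+C+C(S_\varepsilon|u|)^3\big].$$

Since $A$ is arbitrary and $\Psi\in L^{\bar p}(\Omega)$, it follows that

$$|u|\le C+CS_\varepsilon^*\big[(S_\varepsilon|u|)^3\big],$$

with $C$ independent of $\varepsilon$ and $u$.

**Step 3: conclusion.** By Lemma 6.1 with $m=2$, every sequence of solutions as in Step 1 is bounded in $L^\infty(\Gamma)$. An argument by contradiction now gives $\beta$ and $\varepsilon_0$. For $0\le\varepsilon<\varepsilon_0$, adding the constraint $|u|\le\beta$ does not change the set of solutions of $(P_\varepsilon)$. The last assertion therefore follows from Theorem 2.5. □

## APPENDIX A: POISSON KERNEL AND DILATIONS IN CONVEX POLYGONS

### A.1. Kernel estimates

The following bounds are standard. We include their short proofs.

**Lemma A.1.** *Estimates (3.1) and (4.1) hold at all points $\xi$ other than the vertices.*

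*Proof.* Compare the Green function $G$ of $\Omega$ with that of the half plane supporting $\Omega$ at $\xi$. This shows that $\Pi(\cdot,\xi)$ is bounded by the Poisson kernel of that half plane, which gives the first bound in (3.1).

The second bound follows from the first when $d(x)\ge|x-\xi|/4$. Otherwise, let $x'\in\Gamma$ be nearest to $x$, and let $B=B(x',|x-\xi|/2)$. The function $\Pi(\cdot,\xi)$ is at most $C/|x-\xi|$ in $\Omega\cap B$ and vanishes on $\Gamma\cap B$. By convexity, $\Omega\cap B$ lies in a half disc. The harmonic measure of its semicircle at $x$ is at most $Cd(x)/|x-\xi|$, so the maximum principle proves the second bound. The third follows from the inequality $|\nabla h|\le2h/d$ for positive harmonic functions.

We turn to (4.1). For $|\xi|\le2R$,

$$(\Pi_0-\Pi)(x,\xi)=\int_{\Gamma\setminus\Gamma_0}\Pi(x,\zeta)\,\Pi_0(\zeta,\xi)\,d\sigma(\zeta).$$

On $\Gamma\setminus\Gamma_0$, both $\Pi_0(\zeta,\xi)$ and its derivative in $\xi$ are bounded by $C\zeta_2$. The harmonic extension of $\zeta_2$ is $x_2$, which proves (4.1) for these $\xi$. For $|\xi|>2R$ and $|x|\le R$, use (3.1) and the formula for $\Pi_0$. □

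### A.2. Dilations

Let $x^0\in\Omega$ lie on the bisector of two adjacent sides. Let $0\le\chi\in C^\infty(\mathbb R^2)$ vanish on the other sides. For $u\in L^2(\Gamma)$, put $y=Su$, $\Phi_t(x)=x+t(x^0-x)$ and $y^t=y\circ\Phi_t$.

**Lemma A.2.** *The following statements hold.*

*(a) We have $\|y^t\|_{L^2(\Gamma)}\le C\|u\|_{L^2(\Gamma)}$ for $0<t\le1$, and $y^t\to u$ in $L^2(\Gamma)$ as $t\to0$.*

*(b) For $0<t\le1/2$,*
$$\int_\Gamma\chi(y^t)^2\le\int_\Gamma\chi u^2+Ct|\log t|\,\|u\|^2_{L^2(\Gamma)} .$$

*(c) For $0<t\le1/2$ and $1\le s\le2$,*
$$\|y^t-y\|_{L^s(\Omega)}\le C(t|\log t|)^{1/s}\|u\|_{L^s(\Gamma)} .$$

*Proof.* (a) For $x\in\Gamma$, we have $t\,d(x^0)\le d(\Phi_tx)\le|\Phi_tx-x|\le Ct$. By (3.1),

$$\Pi(\Phi_tx,\xi)\le\frac{Ct}{(t+|x-\xi|)^2}\qquad(x,\xi\in\Gamma). \tag{A.1}$$

Together with Jensen's inequality $y^2\le S(u^2)$, this proves the bound. The convergence holds for continuous $u$, and follows in general by density.

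(b) Let $d_j$ be the distance to the line containing the $j$th side. Put $\psi=\min_jd_j/d_j(x^0)$, and define $\mu=1/d_j(x^0)$ on the $j$th side. Then $\{\psi>t\}=\Phi_t(\Omega)$.

The function $\min\{\psi,t\}$ is concave, hence superharmonic, and it vanishes on $\Gamma$. Its gradient has a jump of size $\mu(x)$ at $\Phi_tx$, for $x\in\Gamma$. Keeping only this part of its Laplacian, we obtain

$$(1-t)\int_\Gamma G(\Phi_tx,z)\mu(x)\,d\sigma(x)\le\psi(z)\qquad(z\in\Omega).$$

Divide by $d(z)$, and let $z$ tend along the normal to a point $\xi\in\Gamma$ that is not a vertex. This gives

$$(1-t)\int_\Gamma\Pi(\Phi_tx,\xi)\mu(x)\,d\sigma(x)\le\mu(\xi). \tag{A.2}$$

Since $x^0$ is on the bisector, $\mu$ takes a single value $\mu_0$ on the part of $\Gamma$ where $\chi\ne0$. Hence $\chi\mu=\chi\mu_0$ on $\Gamma$, and

$$\chi(x)\le\chi(\xi)\mu(x)/\mu_0+C|x-\xi|\qquad(x,\xi\in\Gamma).$$

By (A.1) and (A.2),

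$$\int_\Gamma\chi(x)\Pi(\Phi_tx,\xi)\,d\sigma(x)\le\frac{\chi(\xi)}{1-t}+Ct|\log t| .$$

Multiply by $u(\xi)^2$, integrate in $\xi$, and use Jensen's inequality again.

(c) Let $D$ be the diameter of $\Omega$. If $|x-\xi|\ge2Dt$, the gradient bound in (3.1) gives $|\Pi(\Phi_tx,\xi)-\Pi(x,\xi)|\le Ct/|x-\xi|^2$. On the rest of $\Omega$, each of the two kernels has integral at most $Ct$. The operator $u\mapsto y^t-y$ therefore has norm at most $Ct|\log t|$ from $L^1(\Gamma)$ to $L^1(\Omega)$. Its norm from $L^\infty(\Gamma)$ to $L^\infty(\Omega)$ is at most 2. Interpolation proves (c). □
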